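\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\nn}{\mathbf n}
\newcommand{\tg}{\mathbf t}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Simultaneous Boundary Control]{Simultaneous Boundary Control of Wave Systems in Generic Convex Polygons}
\author{Claude}
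\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $n$ wave equations with constant speeds in a convex polygon of the plane, driven by common Dirichlet controls on a union of sides which satisfies the geometric control condition. For any $n$ and any prescribed speeds, we prove that on an open and dense set of such polygons, exact controllability in $(L^2\times H^{-1})^n$ in large time is equivalent to the Kalman rank condition. In particular, any number of waves with given distinct speeds in a generic triangle can be controlled by one scalar function acting on one side. No derivative is lost, and the speeds need not be well separated or satisfy an arithmetic condition. This is impossible in an interval or a rectangle. We also give explicit triangles for controls acting on the whole boundary, and we deduce null controllability in any time for the corresponding heat systems on the same polygons.
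\end{abstract}
\maketitle
{\footnotesize\tableofcontents}

\section{Introduction}
Let $\Omega\subset\R^2$ be a bounded open convex polygon with $p\geq3$ sides and all angles smaller than $\pi$. Its closed sides are $\Gamma_1,\dots,\Gamma_p$, and $\Gamma_a^\circ$ is $\Gamma_a$ without its endpoints. We write $\nn_a$ for the outward unit normal, $\tg_a$ for the counterclockwise unit tangent, and $R_a\xi=\xi-2(\xi\cdot\nn_a)\nn_a$. Fix a nonempty set $\A\subset\{1,\dots,p\}$ and put $\Gamma=\bigcup_{a\in\A}\Gamma_a$. Let $D=\operatorname{diag}(d_1,\dots,d_n)$, with speeds $c_j=\sqrt{d_j}>0$, and let $B$ be a real $n\times m$ matrix with rows $B_1,\dots,B_n$. Our subject is the system
\begin{equation}\label{eq:sys}
\left\{\begin{array}{ll}
\p_t^2U-D\Delta U=0&\text{in }]0,T[\times\Omega,\\
U=BF\,\mathbf 1_\Gamma&\text{on }]0,T[\times\p\Omega,\\
(U,\p_tU)|_{t=0}=(U^0,U^1).
\end{array}\right.
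\end{equation}
The equations interact only through the control $F$. The main case is $m=1$, where a single function has to steer all the waves.

\begin{defi}[Exact Controllability]
System \eqref{eq:sys} is exactly controllable in time $T$ if any two elements of $(L^2(\Omega)\times H^{-1}(\Omega))^n$ are the states $(U,\p_tU)$ at times $0$ and $T$ of a solution with $F\in L^2(]0,T[\times\Gamma)^m$.
\end{defi}

In a convex polygon the Dirichlet Laplacian has domain $H^2\cap H^1_0$, and finite energy waves have square integrable normal derivatives. Hence \eqref{eq:sys} is well posed by transposition and the Hilbert Uniqueness Method applies \cite{Lions,Grisvard}. Exact controllability amounts to the inequality
\begin{equation}\label{eq:obs}
\|\nabla V(0)\|^2+\|\p_tV(0)\|^2\leq C\int_0^T\!\!\int_\Gamma|B^TD\,\p_\nn V|^2
\end{equation}
for the finite energy solutions of $\p_t^2V=D\Delta V$, $V|_{\p\Omega}=0$. Norms without a subscript are $L^2$ norms.

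We use the following polygonal form of the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}.

\begin{defi}
A \emph{reflection} is a triple $(x,a,\xi)$ with $x\in\Gamma_a$, $\xi\in S^1$ and $\xi\cdot\nn_a<0$. A \emph{trajectory} is a finite or infinite sequence of reflections $(x_l,a_l,\xi_l)$ such that
\[
x_{l+1}\in x_l+[0,\infty[\,\xi_l,\qquad \xi_{l+1}=R_{a_{l+1}}\xi_l .
\]
The pair $(\Omega,\Gamma)$ satisfies GCC if, for some $L$, every trajectory made of $L$ reflections has at least one index $a_l$ in $\A$.
\end{defi}

The points $x_l$ may be vertices. GCC holds when $\Gamma=\p\Omega$, and when $\Gamma$ is any one side of a triangle (Lemma \ref{lem:corner}).

The following works are the closest to our problem.
\begin{itemize}
\item For controls acting in an open subset of a smooth domain, simultaneous controllability with different speeds was studied by Tebou \cite{Tebou}, and related problems by Lazar and Zuazua \cite{LZ} and by Dehman, Le Rousseau and L\'eautaud \cite{DLL}. Our starting point is the paper of Niu \cite[Theorems 2.8 and 2.10]{Niu}. Under geometric control and a finite contact assumption, it shows that interior exact controllability is equivalent to the Kalman rank condition. The reason is that waves of different speeds have disjoint characteristic sets, and so cannot cancel at high frequency.
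\item Simultaneous boundary control appears in \cite[Chapter V]{Lions}. It has been studied in detail for strings with a common control \cite{TW,AT,DZ}. There, exact controllability in the natural space fails, and the reachable states depend on Diophantine properties of the travel times. For parabolic systems with different diffusion coefficients in dimension one, the same arithmetic can produce a positive or infinite minimal control time \cite{ABGT}.
\item For equal speeds and zero order couplings, boundary controllability in $(L^2\times H^{-1})^n$ requires $n$ controls \cite{LR}. With fewer controls one works in spaces whose components have different regularities \cite{Alabau}.
\item For a single wave, control in polygons goes back to Grisvard \cite{Grisvard}. Christianson and Stafford \cite{CS} proved an asymptotic observability identity on one side of a triangle.
\end{itemize}

We prove that Niu's equivalence holds for boundary controls in generic convex polygons. We know of no earlier work in which one boundary control gives exact controllability, in the natural space, for an arbitrary number of waves with arbitrarily prescribed distinct speeds.

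\subsection{Plan of the paper}
Section \ref{sec:main} states the results. Section \ref{sec:geo} constructs a dense class of polygons and establishes two properties of their billiards. Sections \ref{sec:high} and \ref{sec:uc} prove a resolvent estimate near these polygons, at high and at bounded frequencies respectively. Section \ref{sec:proofs} derives the controllability statements and gives a counterexample.

\subsection{Ideas of the proof}
The interior argument does not apply on the boundary. The traces of the waves live in the nested cones $c_j|\eta|\leq|\tau|$, and two of them can cancel wherever their rays are related by Snell's law. What remains true is that a nearly glancing ray can only be cancelled by a slower wave.

We work with polygons whose normals are, up to sign, powers of one transcendental number $z$ of modulus one, close to a root of unity. In such a polygon, outside a countable set of directions, every ray eventually meets $\Gamma$ at a nearly glancing angle. An induction starting from the slowest wave then confines any invisible energy to that countable set. For the remaining directions, Snell's law becomes an identity between rational functions of $z$. A winding number shows that it cannot hold, with faster waves, at two successive visits to $\Gamma$.

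The remaining rays may hit vertices, and we follow them by means of a flux identity. All the analysis is done along converging sequences of polygons, so the conclusion extends to a neighbourhood of each special polygon.

\section{Main results}\label{sec:main}
Fix $p$ and $\A$. Polygons with $p$ numbered sides are given the topology of convergence of their vertices. Let $\G$ be the set of those for which $(\Omega,\Gamma)$ satisfies GCC. It is open (Lemma \ref{lem:open}), and it contains every convex $p$-gon when $\A=\{1,\dots,p\}$.

\begin{defi}[Kalman rank condition]
This is the condition $\rank[D^{n-1}B|\cdots|DB|B]=n$ on the pair $(D,B)$.
\end{defi}

It holds if and only if, for each eigenvalue $d$ of $D$, the rows $B_j$ with $d_j=d$ are linearly independent \cite[Proposition 6.1]{Niu}. For $m=1$, this means that the speeds are distinct and that no entry of $B$ vanishes.

\begin{thm}\label{thm:main}
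Let $n\geq1$ and $d_1,\dots,d_n>0$ be arbitrary. There is an open and dense set $\mathcal O\subset\G$, depending on $D$, with the following property. For each $\Omega\in\mathcal O$ there is $T_0>0$ such that, for all $T\geq T_0$, all $m$ and all $B$, system \eqref{eq:sys} is exactly controllable in time $T$ if and only if $(D,B)$ satisfies the Kalman rank condition.
\end{thm}

\begin{coro}
Given any $n$ distinct speeds, there is an open and dense set of triangles in which the $n$ waves are exactly controllable, in large time, by the same scalar Dirichlet datum on one side.
\end{coro}

The polygon can also be chosen before the speeds.

\begin{thm}\label{thm:speeds}
There is a residual subset of $\G$ such that, for each $\Omega$ in it and each $n$, system \eqref{eq:sys} with $B=(1,\dots,1)^T$ is exactly controllable in some time for all $(d_1,\dots,d_n)$ in an open subset of $]0,\infty[^n$ of full Lebesgue measure.
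\end{thm}

The proof gives explicit examples as well.

\begin{thm}\label{thm:iso}
Let $\Omega$ be the triangle with vertices $(0,\pm1)$ and $(H,0)$, where $H>0$ is transcendental over $\Q(d_1,\dots,d_n)$, and let $\Gamma=\p\Omega$. Then the conclusion of Theorem \ref{thm:main} holds for $\Omega$ and for all nearby triangles.
\end{thm}

For instance, the triangle with $H=\pi$ works for every $n$ and all algebraic speeds.

\begin{coro}\label{cor:heat}
Let $(\Omega,\Gamma,D)$ be as in Theorem \ref{thm:main} or Theorem \ref{thm:iso}, and let $T>0$ be arbitrary. The system $\p_tY=D\Delta Y$, $Y|_{\p\Omega}=BF\mathbf 1_\Gamma$, is null controllable in $H^{-1}(\Omega)^n$ in time $T$, with $L^2$ controls, if and only if $(D,B)$ satisfies the Kalman rank condition.
\end{coro}

Some polygons have to be excluded, whatever the speeds.

\begin{prop}\label{prop:counter}
Suppose that two sides of $\Omega$ have a common perpendicular through interior points, and that $\rank B<n$. Then \eqref{eq:sys} is not exactly controllable in any time, even when $\Gamma=\p\Omega$.
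\end{prop}

\begin{rem}
The time $T_0$ comes from a compactness argument and is not explicit. We do not claim that $\mathcal O$ has full measure in $\G$. The proof uses both the dimension two and the flatness of the sides.
\end{rem}

\section{Geometric Preliminaries}\label{sec:geo}
We identify $\R^2$ with $\C$, so that $\tg_a=i\nn_a$ and $R_a\xi=-\nn_a^2\bar\xi$, and we put $x\wedge\xi=\im(\bar x\xi)$. Let $G$ be the countable group generated by the $R_a$.

\subsection{Trajectories near the vertices}
\begin{lem}\label{lem:corner}
A trajectory which uses only two adjacent sides, meeting at an angle $\gamma$, has at most $1+\pi/\gamma$ reflections. Consequently there are $\eps_0>0$ and $N_0$, locally uniform in $\Omega$, such that among any $N_0$ consecutive segments $[x_l,x_{l+1}]$ of a trajectory, one contains a point at distance at least $\eps_0$ from all the vertices.
\end{lem}
We call such a segment \emph{clear}.
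\begin{proof}
Since $\xi_l\cdot\nn_{a_l}<0<\xi_l\cdot\nn_{a_{l+1}}$, the two sides alternate. Orient them away from their common vertex. The angle between $\xi_l$ and $\Gamma_{a_l}$ lies in $]0,\pi[$ and decreases by $\gamma$ at each step. This proves the first claim. For small $\eps_0$, a run of segments which are not clear stays near one vertex, so the second claim follows.
\end{proof}

\begin{lem}\label{lem:open}
If GCC holds for $\Omega$ with the integer $L$, it holds for all nearby polygons with $2L$.
\end{lem}
\begin{proof}
Otherwise there are polygons tending to $\Omega$ with trajectories of $2L$ reflections whose indices are outside $\A$. Pass to a limit with fixed indices $a_l$. It satisfies the relations defining a trajectory, except that $\xi_l\cdot\nn_{a_l}$ may vanish. In that case the direction does not change at step $l$, and we delete this step. Two consecutive steps cannot be deleted, since two distinct sides would then lie on one line. At least $L$ reflections remain, which contradicts GCC for $\Omega$.
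\end{proof}

\subsection{The billiard map in monomial polygons}
Let $X$ be the space of oriented lines which meet $\Omega$. Those of direction $\xi$ form an open interval $X_\xi$, with coordinate $x\wedge\xi$. If a line leaves $\Omega$ through $\Gamma_a^\circ$, the billiard map $\beta$ sends it to its mirror image in $\Gamma_a$. This is a homeomorphism between two open subsets of $X$. A \emph{half-orbit} is an infinite sequence of iterates under $\beta$ or under $\beta^{-1}$. Reversing orientations exchanges the two kinds. A forward half-orbit defines an infinite trajectory which avoids the vertices.

\begin{defi}
The polygon $\Omega$ is \emph{monomial}, with parameter $z\in S^1$, if its vertices belong to $\Q(i,z)$ and $\nn_a=\pm z^{e_a}$ for distinct integers $e_1,\dots,e_p$. We then set
\[
\Theta=\{\xi\in S^1:\ \xi^2\in\Q(i,z)\}.
\]
\end{defi}

The field $\Q(i,z)$ is stable under conjugation. Hence $\Theta$ is countable, contains every $\tg_a$, and is invariant under $G$ and under $\xi\mapsto-\xi$. The group $G$ is finite if and only if $z$ is a root of unity.

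For a trajectory indexed by $l\geq0$, put $q_0=0$ and $q_l=q_{l-1}+(-1)^le_{a_l}$. Such an integer level is a familiar tool for right triangles, see \cite{Tr}. By induction,
\begin{equation}\label{eq:level}
\xi_l=\begin{cases}\xi_0z^{2q_l}&l\text{ even},\\[2pt] -\overline{\xi_0z^{2q_l}}&l\text{ odd},\end{cases}
\qquad |\xi_l\cdot\tg_{a_l}|=|\im(\xi_0z^{q_{l-1}+q_l})|\quad(l\geq1).
\end{equation}
The sequence $q_l$ has bounded steps. It is unbounded if the trajectory has infinitely many directions.

The next lemma is essentially known: see \cite{ZK} for finite $G$ and \cite[Theorem 4.1]{BT} for infinite $G$. We derive it from the following consequence of the decomposition theorem \cite[Section 14.5]{KH}: \emph{the set of limit points of a non-periodic forward orbit of an interval exchange is a finite union of nondegenerate closed intervals.}

\begin{lem}\label{lem:iet}
In a monomial polygon, consider a line of $X$ with direction $\xi\notin\Theta$.
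\begin{enumerate}
\item It is not periodic, and it has a half-orbit.
\item If a half-orbit of this line has finitely many directions, then $G$ is finite, and the half-orbit accumulates at every line of $X$ with direction in $G\xi$.
\end{enumerate}
\end{lem}
\begin{proof}
The affine reflections in the sides preserve $\Q(i,z)$. If the orbit stops at a vertex in both time directions, it unfolds to a segment parallel to $\xi$ between two distinct points of this field. If it is periodic, unfolding two periods gives a translation parallel to $\xi$ which preserves the field. In both cases $\xi^2=v/\bar v$ with $0\neq v\in\Q(i,z)$. This proves (1).

For (2), we may consider a forward half-orbit. It lies in a finite union $X'$ of intervals $X_\zeta$. On $X'\cap\beta^{-1}X'$, the map $\beta$ is injective and consists of finitely many orientation reversing isometries. Take two copies of $X'$ with opposite orientations, and let $\beta$ switch the copies. We obtain a partial piecewise translation, which extends to an interval exchange. So the set $K$ of limit points of the half-orbit in the disjoint union $\bigsqcup_{\zeta\in G\xi}X_\zeta$ is a nonempty finite union of intervals.

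The set $K$ is invariant under $\beta^{\pm1}$ wherever these maps are defined, and so is its finite boundary. By (1), this boundary is empty. Thus $K=\bigsqcup_{\zeta\in S}X_\zeta$ for a finite set $S$. For $\zeta\in S$, each $\Gamma_a^\circ$ is crossed by a line of $X_\zeta$, at its entry or at its exit. Hence $R_aS\subset S$ for all $a$. It follows that $S=G\xi$ and that $G$ is finite.
\end{proof}

\subsection{Admissible polygons}
\begin{defi}
Let $0<\sigma<1$. A polygon $\Omega\in\G$ is \emph{$\sigma$-admissible} if the following hold.
\begin{enumerate}
\item[(A1)] It is monomial with a transcendental parameter $z$.
\item[(A2)] If a trajectory has $a_0,a_r\in\A$, $r\geq1$, and $a_l\notin\A$ for $0<l<r$, then $e_{a_0}+q_{r-1}+q_r\neq0$.
\item[(A3)] Every infinite trajectory which avoids the vertices and has infinitely many directions contains a reflection $(x,a,\xi)$ with $a\in\A$ and $|\xi\cdot\tg_a|>\sigma$.
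\end{enumerate}
\end{defi}

By (A1), no two sides are parallel, and no angle belongs to $\pi\Q$. The next two propositions contain all the dynamics that we shall use.

\begin{prop}\label{prop:uncount}
Let $\Omega$ be $\sigma$-admissible, and let $M\subset X$ be closed and invariant under $\beta^{\pm1}$. Suppose that $M$ contains a line with direction outside $\Theta$. Then, for some $a\in\A$, the directions $\xi$ of the lines of $M$ crossing $\Gamma_a^\circ$ give uncountably many values $\xi\cdot\tg_a$ with $\sigma<|\xi\cdot\tg_a|<1$.
\end{prop}
\begin{proof}
By Lemma \ref{lem:iet}, $M$ contains a half-orbit with infinitely many directions, which we may take to be forward. Keep only the indices $l$ of its clear segments. The corresponding $q_l$ are still unbounded with bounded steps, so finitely many translates of their set cover a half-line of $\Z$. Finitely many rotated copies of $\{\xi_0z^{2q_l}\}$ therefore have a dense union in $S^1$. By \eqref{eq:level}, the directions of the clear segments have an uncountable closure.

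Each $\xi\notin\Theta$ in this closure is the direction of a limit of lines carrying clear segments. The limit line contains a point of $\overline\Omega$ which is not a vertex, and it is parallel to no side. Hence it meets $\Omega$ and belongs to $M$. Thus $M$ has uncountably many directions outside $\Theta$.

By Lemma \ref{lem:iet} and (A3), the $G$-orbit of each such direction contains the direction $\xi$ of a line of $M$ crossing some $\Gamma_a^\circ$, with $a\in\A$ and $\sigma<|\xi\cdot\tg_a|<1$. Since $G$ is countable, the result follows.
\end{proof}

Call a reflection $(x,a,\xi)$ \emph{resonant} if $\xi\in\Theta$ and
\begin{equation}\label{eq:snell}
(\xi\cdot\tg_a)^2=\rho\,(\xi'\cdot\tg_a)^2
\end{equation}
for some $\xi'\in\Theta$ and some $\rho\in\,]0,1[$ such that $z$ is transcendental over $\Q(\rho)$.

\begin{prop}\label{prop:wind}
In a $\sigma$-admissible polygon, consider a trajectory as in {\rm(A2)}. Its reflections number $0$ and $r$ are not both resonant.
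\end{prop}
\begin{proof}
For $\xi\in\Theta$ there is a unique rational function $f_\xi$ over $\Q(i)$ with $\xi^2=f_\xi(z)$. Let $\bar f_\xi$ have the conjugate coefficients. The identity $f_\xi(Z)\bar f_\xi(1/Z)=1$ holds at $Z=z$, hence identically. So $f_\xi$ maps $S^1$ to $S^1$. Denote its winding number by $\deg\xi$.

Suppose that $(x,a,\xi)$ is resonant. Put $\varphi=Z^{-2e_a}f_\xi$ and $\varphi_1=Z^{-2e_a}f_{\xi'}$. Relation \eqref{eq:snell} says that
\[
2-\varphi-\varphi^{-1}=\rho\,(2-\varphi_1-\varphi_1^{-1})
\]
at $Z=z$. Since $z$ is transcendental over $\Q(i,\rho)$, this is an identity. On $S^1$ its right side is at most $4\rho<4$. Hence $\varphi$ omits the value $-1$ there and has winding number zero. In other words, $\deg\xi=2e_a$.

If both reflections were resonant, \eqref{eq:level} would give
\[
2e_{a_r}=\deg\xi_r=(-1)^r(2e_{a_0}+4q_r).
\]
As $(-1)^re_{a_r}=q_r-q_{r-1}$, this contradicts (A2).
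\end{proof}

\subsection{Density of admissible polygons}
The verification of (A3) below uses approximation by rational polygons, an idea due to Zemlyakov and Katok \cite{ZK}.

\begin{prop}\label{prop:dense}
Let $0<\sigma<1$ and let $\mathbb F\subset\R$ be a countable field. The $\sigma$-admissible polygons whose parameter is transcendental over $\mathbb F$ are dense in $\G$.
\end{prop}
\begin{proof}
Let $\mathcal N\subset\G$ be open and nonempty. By Lemma \ref{lem:open}, we may assume that GCC holds in $\mathcal N$ with a fixed $L$. Take a large prime $N$ with $\cos(\pi/N)>\sigma$, and put $z_0=e^{2\pi i/N}$. There are integers $e_a$, distinct modulo $N$, and rational numbers $\ell_a$ such that
\[
\Omega(z)=\{x:\ x\cdot z^{e_a}<\ell_a\ \text{ for }1\leq a\leq p\}
\]
belongs to $\mathcal N$ for $z=z_0$. Adding multiples of $N$, we arrange that $e_1>0$ and $e_{a+1}>2Le_a$. For $z\in S^1$ close to $z_0$, the polygon $\Omega(z)$ belongs to $\mathcal N$ and is monomial. Only countably many $z$ are algebraic over $\mathbb F$. It is therefore enough to check (A2) and (A3) for $z\neq z_0$ close to $z_0$.

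\emph{Condition (A2).} Here $r\leq L$. If (A2) fails, then
\[
e_{a_0}+2\sum_{0<l<r}(-1)^le_{a_l}+(-1)^re_{a_r}=0 .
\]
The absolute values of the coefficients add up to at most $2L$. By the growth of the $e_a$, the total coefficient of each $e_a$ vanishes. The intermediate indices are outside $\A$, so $a_r=a_0$, $r$ is odd, and $q_{r-1}=0$. Then $\xi_{r-1}=\xi_0$ and $\xi_r\cdot\nn_{a_r}=-\xi_0\cdot\nn_{a_0}>0$, which is absurd.

\emph{Condition (A3).} Suppose that it fails for $z=z_0e^{i\tau}$ along a sequence $0\neq\tau\to0$. For each $\tau$, take a trajectory violating it. Fix a transcendental $\xi_*\in S^1$. The sequence $q_l$ is unbounded, and its steps are bounded independently of $\tau$. So there is $l\geq1/|\tau|$ with
\[
\xi_0e^{2iq_l\tau}=\xi_*+O(\tau).
\]
By Lemma \ref{lem:corner}, we can also require $[x_l,x_{l+1}]$ to be clear. Along a subsequence, the line carrying this segment converges. By \eqref{eq:level}, its limit direction $\xi$ is the product of $\xi_*^{\pm1}$ and a root of unity. Thus $\xi$ is transcendental and lies outside the set $\Theta$ of $\Omega(z_0)$. As in Proposition \ref{prop:uncount}, the limit line meets $\Omega(z_0)$.

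The group $G$ of $\Omega(z_0)$ is finite and contains a rotation of order $N$. Given $a\in\A$, the orbit $G\xi$ therefore contains some $\xi'$ with $|\xi'\cdot\tg_a|>\sigma$. By Lemma \ref{lem:iet}, a half-orbit of the limit line contains a line of direction $\xi'$ crossing $\Gamma_a^\circ$. A finite piece of orbit depends continuously on the initial line and on the polygon, and $l\to\infty$. For small $\tau$, our trajectory thus has a reflection on $\Gamma_a$ whose tangential component exceeds $\sigma$ in absolute value. This contradicts its choice.
\end{proof}

\section{High Frequency Estimates}\label{sec:high}
Let $\B(D)$ be the compact set of real $n\times n$ matrices whose rows with the same value of $d_j$ are orthonormal. All of them satisfy the Kalman rank condition. Our positive results follow from the next estimate.

\begin{thm}\label{thm:res}
Let $\Omega$ be $\sigma$-admissible. Assume that
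\begin{equation}\label{eq:compat}
\begin{gathered}
z\text{ is transcendental over }\Q(d_1,\dots,d_n),\\
c_j\leq\sigma c_k\ \text{ whenever }c_j<c_k .
\end{gathered}
\end{equation}
There is $C$ such that, for all $(\Omega',D')$ near $(\Omega,D)$ with $D'$ diagonal, all $B'\in\B(D)$, all $\lambda\in\R$ and all $V\in(H^2\cap H^1_0(\Omega'))^n$,
\begin{equation}\label{eq:res}
\|\nabla V\|+|\lambda|\|V\|\leq C\|(D'\Delta+\lambda^2)V\|+C\|B'^TD'\p_\nn V\|_{L^2(\Gamma')}.
\end{equation}
Here $\Gamma'$ is the union of the sides of $\Omega'$ with index in $\A$.
\end{thm}

Suppose that the theorem is false. Omitting the index, we get sequences $(\Omega',D',B')\to(\Omega,D,B)$ with $B\in\B(D)$, $\lambda\to\lambda_0\in[0,\infty]$, and $V=(v_1,\dots,v_n)$, such that
\begin{equation}\label{eq:bad}
\|\nabla V\|+\lambda\|V\|=1,\qquad\|(D'\Delta+\lambda^2)V\|+\|B'^TD'\p_\nn V\|_{L^2(\Gamma')}\to0 .
\end{equation}
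This section excludes $\lambda_0=\infty$, and Section \ref{sec:uc} excludes $\lambda_0<\infty$.

\subsection{Semiclassical measures}\label{sec:meas}
We begin with one equation. Let $h\to0$ along a sequence, and let $\Omega^h\to\Omega$, where $\Omega$ has no parallel sides. Consider $u\in H^2\cap H^1_0(\Omega^h)$ with
\begin{equation}\label{eq:quasi}
\|u\|+\|h\nabla u\|=O(1),\qquad\|(h^2\Delta+1)u\|_{L^2(\Omega^h)}=o(h).
\end{equation}
In formulas written at fixed $h$, the sides and normals are those of $\Omega^h$. Put $g_a=h\p_\nn u|_{\Gamma_a}$. For a smooth real vector field $Y$, Rellich's identity gives
\begin{equation}\label{eq:rellich}
\begin{split}
\sum_a\int_{\Gamma_a}(Y\cdot\nn_a)|g_a|^2={}&2\re\int\sum_{k,l}\p_kY_l\;h\p_ku\;h\p_l\bar u\\
&+\int\operatorname{div}Y\,(|u|^2-|h\nabla u|^2)+o(1).
\end{split}
\end{equation}
The last integral tends to zero, as one sees by multiplying the equation by $(\operatorname{div}Y)\bar u$. The choice $Y=x-x_0$, with $x_0\in\Omega$, shows that the $g_a$ are bounded in $L^2$.

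Extend $u$ by zero to $\R^2$. Regard $g_a$ as a function of $s=x\cdot\tg_a$, extended by zero to $\R$. After extraction, these sequences have semiclassical measures $\mu$ on $\overline\Omega\times\R^2$ and $\nu_a$ on $\Gamma_a\times\R$. \emph{The measure $\nu_a$ may charge the endpoints of $\Gamma_a$.}

For a smooth real function $\chi$, put $w=\chi u$ and $f_a=\chi g_a$. In $\R^2$ we have
\begin{equation}\label{eq:jump}
(h^2\Delta+1)w=hr-h\sum_af_a\delta_{\Gamma_a},\qquad r=2\nabla\chi\cdot h\nabla u+o_{L^2}(1).
\end{equation}
A hat denotes the unitary semiclassical Fourier transform. Then \eqref{eq:jump} becomes
\begin{equation}\label{eq:fourier}
\begin{gathered}
(1-|\omega|^2)\hat w(\omega)=h\hat r(\omega)-\Big(\frac h{2\pi}\Big)^{1/2}\sum_aF_a(\omega),\\
F_a(\omega)=(2\pi h)^{-1/2}\int_{\Gamma_a}e^{-ix\cdot\omega/h}f_a,\qquad|F_a(\omega)|=|\hat f_a(\omega\cdot\tg_a)|.
\end{gathered}
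\end{equation}

The next lemma collects facts of a classical nature. Part (3) is the boundary relation of G\'erard and Leichtnam \cite{GL}. For non-concentration at a vertex, compare \cite{Chr}.

\begin{lem}\label{lem:meas}
\begin{enumerate}
\item The measure $\mu$ has mass $\lim\|u\|^2$, is supported in $\overline\Omega\times S^1$, and has no mass over the vertices. Over $\Omega$, its support is the union of the chords of a closed set of lines $M\subset X$.
\item We have $\nu_a(\Gamma_a^\circ\times\{|\eta|>1\})=0$, and $\nu_a(\Gamma_a\times\{\eta\})=0$ for each $\eta$ with $|\eta|>1$.
\item Let $x\in\Gamma_a^\circ$ and $\xi\in S^1$, with $\xi\cdot\nn_a\neq0$. The line through $x$ with direction $\xi$ belongs to $M$ if and only if $(x,\xi\cdot\tg_a)\in\supp\nu_a$. The set of all such $(x,\xi)$ is $\mu$-negligible. In particular, $M$ is invariant under $\beta^{\pm1}$.
\end{enumerate}
\end{lem}
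\begin{proof}
(1) No mass is lost, because $h\nabla u$ is bounded. The support property follows from \eqref{eq:fourier} with $\chi=1$, since the $F_a$ are bounded in $L^2_{loc}$. In $\Omega$ we have the usual equation $\xi\cdot\p_x\mu=0$, which gives $M$.

Let $v^h\to v$ be a vertex. Apply \eqref{eq:rellich} to $Y=\phi((x-v^h)/\eps)(x-v^h)$, where $\phi\in C_0^\infty$ equals $1$ near $0$. For small $\eps$, the left side vanishes. Let $\mathsf M$ be a weak limit of the matrix measures $\re(h\p_ku\,h\p_l\bar u)\,dx$. Its trace is the spatial marginal of $\mu$, and we obtain $\sum\int\p_kY_l\,d\mathsf M_{kl}=0$. As $\eps\to0$, $\nabla Y$ stays bounded and tends pointwise to $\mathbf 1_{\{v\}}\mathrm{Id}$. Hence $\operatorname{tr}\mathsf M(\{v\})=0$.

(2) Use coordinates $(s,y)$ along $(\tg_a,\nn_a)$, with $y=0$ on $\Gamma_a$ and $y<0$ in $\Omega^h$. For $|\eta|\geq1+\eps$, the function $E=\exp((-i\eta s+y\sqrt{\eta^2-1})/h)$ solves $(h^2\Delta+1)E=0$. Testing \eqref{eq:jump} against it gives
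\[
\hat f_a(\eta)=(2\pi h)^{-1/2}\int rE-(2\pi h)^{-1/2}\sum_{b\neq a}\int_{\Gamma_b}f_bE .
\]
By Cauchy--Schwarz in $y$ and Plancherel in $s$, the first term is $O(h^{1/2})$ in $L^2(|\eta|\geq1+\eps)$. The second is uniformly bounded, since $\|E\|_{L^2(\Gamma_b)}=O(h^{1/2})$. Taking $\chi=1$, we see that no single value of $\eta$ carries mass. If $\chi$ vanishes near the other sides, the second term is absent, which gives the statement on $\Gamma_a^\circ$.

(3) Keep these coordinates. Take $\chi$ equal to $1$ near $x$ and to $0$ near the other sides. Let $\Psi=\psi(-ih\p_s)$ with $\psi\in C_0^\infty(]-1,1[)$, and let $\Lambda=(1+h^2\p_s^2)^{1/2}$ on its range. In $y<0$, the functions $w_\pm=(-ih\p_y\pm\Lambda)\Psi w$ satisfy
\[
(-ih\p_y\mp\Lambda)w_\pm=-h\Psi r,\qquad w_\pm|_{y=0}=-i\Psi f_a,\qquad w_+-w_-=2\Lambda\Psi w .
\]
Near $x$ we have $\Psi r\to0$ in $L^2$. Duhamel's formula and Egorov's theorem give $w_\pm=-ie^{\pm iy\Lambda/h}\Psi f_a+o_{L^2}(1)$ in a smaller neighbourhood. The two terms have normal frequencies $\pm\zeta$, where $\zeta=\sqrt{1-\eta^2}$. So for test functions $\phi$ supported near $x$ and near a given non-tangent direction,
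\[
\int\phi\,d\mu=\sum_\pm\int\!\!\int_{y<0}\phi(s\pm y\eta/\zeta,\,y,\,\eta,\,\pm\zeta)\,dy\,\frac{d\nu_a(s,\eta)}{4\zeta^2}.
\]
This formula proves (3).
\end{proof}

\subsection{Propagation through the vertices}
For $\xi\in S^1$, define a measure on the closed side $\Gamma_a$ by
\[
\nu_a^\xi(E)=\nu_a(E\times\{\xi\cdot\tg_a\}),
\]
and put $\pi_\xi(x)=x\wedge\xi$. The following flux identity includes the lines through vertices. Its proof starts from the restriction of \eqref{eq:fourier} to the unit circle, which is a global relation in the sense of Fokas \cite{Fokas}.

\begin{prop}\label{prop:flux}
For every $\xi\in S^1$,
\begin{equation}\label{eq:flux}
\sum_{a:\ \xi\cdot\nn_a\neq0}\frac{(\pi_\xi)_*\nu_a^\xi}{\xi\cdot\nn_a}=0 .
\end{equation}
If all the measures $\nu_a^\xi$ in this sum vanish, then $\mu(\overline\Omega\times\{\xi\})=0$.
\end{prop}
\begin{proof}
Write $\xi=e^{i\theta_0}$. The arrow $\rightsquigarrow$ means that the difference of its two sides tends to zero when we take first $\limsup_{h\to0}$ of its modulus and then $\delta\to0$.

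If $f$ is bounded in $L^2(\R^2)$ and supported in a fixed compact set, then $\|\nabla\hat f\|=O(1/h)$. Integration in the radial variable gives, for $h\leq\delta\leq1/4$ and $|\rho-1|\leq\delta$,
\begin{equation}\label{eq:trace}
h\int_{|\theta-\theta_0|<\delta}|\hat f(\rho e^{i\theta})|^2d\theta\leq C\|\hat f\|_{L^2(|\omega-\xi|<4\delta)} .
\end{equation}
In Steps 1 to 3, we assume that $\xi$ is parallel to no side.

\emph{Step 1: the relation on the circle.} Take $\chi=\chi_0\circ\pi_\xi$. Fix $\psi\in C_0^\infty(]-1,1[)$ with $0\leq\psi\leq1=\psi(0)$, and set
\[
\langle F,\tilde F\rangle_\delta=\int\psi\Big(\frac{\theta-\theta_0}\delta\Big)F(e^{i\theta})\overline{\tilde F(e^{i\theta})}\,d\theta .
\]
The change of variable $\eta=e^{i\theta}\cdot\tg_a$ shows that
\begin{equation}\label{eq:diag}
\|F_a\|_\delta^2\rightsquigarrow\frac1{|\xi\cdot\nn_a|}\int\chi^2d\nu_a^\xi .
\end{equation}
We have $r=2h\operatorname{div}(u\nabla\chi)+o_{L^2}(1)$, and $\nabla\chi$ is orthogonal to $\xi$. Hence $\|\hat r\|_{L^2(|\omega-\xi|<4\delta)}\leq C\delta+o(1)$. On the unit circle, \eqref{eq:fourier} reads $\sum_aF_a=(2\pi h)^{1/2}\hat r$. So \eqref{eq:trace} gives
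\begin{equation}\label{eq:sumzero}
\Big\|\sum_aF_a\Big\|_\delta\rightsquigarrow0 .
\end{equation}

\emph{Step 2: orthogonality.} Let $a\neq b$, with $\xi\cdot\nn_a$ and $\xi\cdot\nn_b$ of the same sign. We claim that $\langle F_a,F_b\rangle_\delta\rightsquigarrow0$.

A line has at most one entry point and one exit point, so $\pi_\xi$ is injective on $\Gamma_a\cup\Gamma_b$. Therefore $|(x-x')\wedge\xi|\geq c|x-x'|$ for $x\in\Gamma_a$ and $x'\in\Gamma_b$, uniformly for small $h$. For small $\delta$, two integrations by parts in $\theta$ yield
\[
|\langle F_a,F_b\rangle_\delta|\leq\frac Ch\int_{\Gamma_a}\int_{\Gamma_b}\frac{\delta\,|f_a(x)||f_b(x')|}{(1+\delta|x-x'|/h)^2}.
\]
If the sides are disjoint, this tends to zero with $h$. If they are adjacent, parametrize them by the distances $hS$ and $hS'$ to their common vertex. Then $|x-x'|\geq ch(S+S')$, and the bound becomes $C\iint_{S,S'>0}k_\delta W_h$, where
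\[
k_\delta=\frac\delta{(1+\delta(S+S'))^2},\qquad W_h=h\,|f_a(hS)|\,|f_b(hS')| .
\]
The $W_h$ are bounded in $L^2$. After a further extraction, which does not change the measures, they converge weakly to some $W$. The $k_\delta$ are bounded in $L^2$ and tend uniformly to zero, hence weakly. Thus $\iint k_\delta W\to0$, which proves the claim.

By \eqref{eq:sumzero}, the sums of the $F_a$ over $\xi\cdot\nn_a>0$ and over $\xi\cdot\nn_a<0$ have asymptotically equal norms. The claim and \eqref{eq:diag} then give \eqref{eq:flux} tested against $\chi_0^2$. Since $\chi_0$ is arbitrary, \eqref{eq:flux} follows.

\emph{Step 3: the interior mass.} Take $\chi=1$, so that $\|r\|\to0$. Let $Q_\delta$ be the set of $\rho e^{i\theta}$ with $|\rho-1|<\delta$ and $|\theta-\theta_0|<\delta$. Use \eqref{eq:trace} where $|\rho-1|<\eps h$, and divide \eqref{eq:fourier} by $1-\rho^2$ elsewhere. We get
\[
\int_{Q_\delta}|\hat u|^2\leq C\eps+\frac C{\eps^2}\|r\|^2+\frac C\eps\sum_a\int_{|\eta-\xi\cdot\tg_a|\leq2\delta}|\hat g_a(\eta)|^2d\eta .
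\]
Let $h$, $\delta$ and $\eps$ tend to zero in this order. If all the $\nu_a^\xi$ vanish, we find $\mu(\overline\Omega\times\{\xi\})=0$.

\emph{Step 4: tangent directions.} Suppose that $\xi$ is parallel to a side $\Gamma_b$, which is then unique. Let $J$ be the affine reflection in the corresponding side of $\Omega^h$. The function $w-w\circ J$ satisfies an equation of the form \eqref{eq:jump}, in which the sources on $\Gamma_b$ cancel. The other sources lie on the $\Gamma_a$, $a\neq b$, and on their mirror images. None of these segments is parallel to $\xi$.

The injectivity used in Step 2 persists, because the two copies of $\Omega$ lie on opposite sides of a line parallel to $\xi$. As $R_b\xi=\xi$, the bound on $\hat r$ persists too, and a mirror side gives the same limit in \eqref{eq:diag} as the original one. Steps 1 and 2 therefore give twice \eqref{eq:flux}, tested against $\chi_0^2$.

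If $\nu_a^\xi=0$ for all $a\neq b$, Step 3 shows that a semiclassical measure $\tilde\mu$ of $\tilde u=u-u\circ J$ has no mass in the direction $\xi$. A Fourier multiplier $\Psi$ in the variable along $\Gamma_b$ commutes with $J$ and preserves the property of being supported in either half-plane. Hence $\|\Psi\tilde u\|^2=2\|\Psi u\|^2$. Let $h\to0$, and then shrink the support of the symbol to the point $\xi\cdot\tg_b=\pm1$. Both measures live on the unit circle, no mass is lost at infinity, and $\xi$ is the only unit vector with this tangential component. We obtain $2\mu(\overline\Omega\times\{\xi\})=\tilde\mu(\R^2\times\{\xi\})=0$.
\end{proof}

Call a reflection $(x,a,\xi)$ \emph{charged} if $x\in\supp\nu_a^\xi$.

\begin{coro}\label{cor:prop}
Every charged reflection is the first term of an infinite trajectory of charged reflections. If no reflection is charged, then $\mu(\overline\Omega\times\{\xi\})=0$ for every $\xi$.
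\end{coro}
\begin{proof}
Note that $\nu_b^{R_b\xi}=\nu_b^\xi$. The second assertion thus follows from Proposition \ref{prop:flux}. Let $(x,a,\xi)$ be charged. By \eqref{eq:flux}, there are $b$ with $\xi\cdot\nn_b>0$ and $x'\in\supp\nu_b^\xi$ with $\pi_\xi(x')=\pi_\xi(x)$. By convexity, $(x'-x)\cdot\nn_b\geq0$, so $x'\in x+[0,\infty[\,\xi$. The reflection $(x',b,R_b\xi)$ is charged, and we iterate.
\end{proof}

\subsection{Proof of Theorem \ref{thm:res} at high frequencies}
Assume \eqref{eq:bad} with $\lambda\to\infty$. Put $h_j=\sqrt{d_j'}/\lambda$ and $u_j=v_j/h_j$. Then $u_j$ satisfies \eqref{eq:quasi} with $h=h_j$, and its boundary data are $g_{j,a}=\p_\nn v_j|_{\Gamma_a}$. Let $\mu_j$, $\nu_{j,a}$ and $M_j$ be the objects of Section \ref{sec:meas}.

For $a\in\A$ we have $\sum_kd_kg_{k,a}B_k\to0$ in $L^2$. Take the scalar product with $B_j$. Since $B\in\B(D)$,
\[
d_jg_{j,a}=-\sum_{k:\ c_k\neq c_j}d_k(B_k\cdot B_j)\,g_{k,a}+o_{L^2}(1).
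\]
Apply a test operator and use $h_k/h_j\to c_k/c_j$. For $a\in\A$ and every Borel set $E\subset\Gamma_a\times\R$, we obtain
\begin{equation}\label{eq:cover}
\nu_{j,a}(E)\leq C\sum_{k:\ c_k\neq c_j}\nu_{k,a}\big(\{(x,c_k\eta/c_j):(x,\eta)\in E\}\big).
\end{equation}

\subsubsection*{Step 1: The lines of each $M_j$ have their directions in $\Theta$}
Otherwise, choose $j$ for which this fails, with $c_j$ minimal. Apply Proposition \ref{prop:uncount} and Lemma \ref{lem:meas}(3). There are $a\in\A$ and uncountably many $\eta$, with $\sigma<|\eta|<1$, such that $(x,\eta)\in\supp\nu_{j,a}$ for some $x\in\Gamma_a^\circ$.

By \eqref{eq:cover}, $(x,c_k\eta/c_j)\in\supp\nu_{k,a}$ for some $k$ with $c_k\neq c_j$. If $c_k>c_j$, then $|c_k\eta/c_j|>1$ by \eqref{eq:compat}, which contradicts Lemma \ref{lem:meas}(2). Hence $c_k<c_j$. By Lemma \ref{lem:meas}(3) and the minimality of $c_j$, the number $c_k\eta/c_j$ belongs to $\Theta\cdot\tg_a$. This leaves only countably many $\eta$, a contradiction.

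\subsubsection*{Step 2: Atoms on the closed sides}
Say that $\eta$ is an \emph{atom} of $\nu_{j,a}$ if $\nu_{j,a}(\Gamma_a\times\{\eta\})>0$. We show that every atom belongs to $\Theta\cdot\tg_a$.

Lemma \ref{lem:meas}(2) gives $|\eta|\leq1$, and $\pm\tg_a\in\Theta$. So let $|\eta|<1$. Then $\eta=\xi_0\cdot\tg_a$ for a charged reflection $(x_0,a,\xi_0)$ of the $j$-th wave. Continue it by Corollary \ref{cor:prop}. If some $x_l$ is not a vertex, then $\xi_l\in\Theta$ by Lemma \ref{lem:meas}(3) and Step 1. If all the $x_l$ are vertices, a clear segment joins two distinct vertices, and its direction belongs to $\Theta$. In both cases $\xi_0\in\Theta$, by $G$-invariance.

\subsubsection*{Step 3: There is no atom on a controlled side}
Otherwise, choose $j$ with $c_j$ minimal such that some $\nu_{j,a}$, $a\in\A$, has an atom. Consider any such $a$ and any atom $\eta$ of $\nu_{j,a}$. By \eqref{eq:cover}, $\eta'=c_k\eta/c_j$ is an atom of $\nu_{k,a}$ for some $k$ with $c_k\neq c_j$. Minimality gives $c_k>c_j$. Thus
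\[
\eta^2=\rho\,\eta'^2,\qquad\rho=d_j/d_k<1,
\]
and $\eta,\eta'\in\Theta\cdot\tg_a$ by Step 2. In particular $|\eta|<1$, and both unit vectors with tangential component $\eta$ belong to $\Theta$.

It follows that the $j$-th wave has a charged reflection with index in $\A$. By \eqref{eq:compat}, all such reflections are resonant. Continue one of them by Corollary \ref{cor:prop}. By GCC, the trajectory has a next reflection with index in $\A$. It is charged, hence resonant. This contradicts Proposition \ref{prop:wind}.

\subsubsection*{Step 4: Conclusion}
By Step 3, GCC and Corollary \ref{cor:prop}, no wave has a charged reflection on any side. Hence no single direction carries mass for $\mu_j$. On the other hand, $\mu_j$ is carried by $\overline\Omega\times\Theta$. This follows from Step 1 over $\Omega$, from Lemma \ref{lem:meas}(3) over the open sides, and from Lemma \ref{lem:meas}(1) at the vertices.

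Since $\Theta$ is countable, $\mu_j=0$ for every $j$, that is, $\lambda\|V\|\to0$. Finally, integration by parts gives
\begin{equation}\label{eq:energy}
\sum_jd_j'\|\nabla v_j\|^2=\lambda^2\|V\|^2+o(1),
\end{equation}
so $\|\nabla V\|\to0$ as well. This contradicts \eqref{eq:bad}.

\section{Unique continuation of eigenfunctions}\label{sec:uc}
At bounded frequencies, one irrational angle is enough. Bessel expansions at such angles have been used for other uniqueness questions, for instance in \cite{CDLZ}.

\begin{prop}\label{prop:uc}
Assume the Kalman rank condition, and suppose that a side of $\Gamma$ ends at a vertex with angle $\gamma\notin\pi\Q$. If $\lambda\geq0$ and $\Phi=(\phi_1,\dots,\phi_n)\in H^1_0(\Omega)^n$ satisfy
\[
(D\Delta+\lambda^2)\Phi=0\ \text{ in }\Omega,\qquad B^TD\p_\nn\Phi=0\ \text{ on }\Gamma,
\]
then $\Phi=0$.
\end{prop}
\begin{proof}
We may assume $\lambda>0$. Put $\alpha=\pi/\gamma$ and $\kappa_j=\lambda/c_j$. Use polar coordinates at the vertex, with $\theta=0$ on the given side. Separation of variables gives, near the vertex,
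\[
\phi_j=\sum_{q\geq1}A_{jq}\,r^{q\alpha}E_q(\kappa_jr)\sin(q\alpha\theta),
\]
where
\[
E_q(t)=\sum_{l\geq0}E_{ql}t^{2l},\qquad E_{ql}=\frac{(-1/4)^l}{l!\,(q\alpha+1)\cdots(q\alpha+l)}.
\]
We have $\sum_l|E_{ql}|\leq2$, and $E_q\geq1/2$ on $[0,1]$. Taking Fourier coefficients on a small arc $r=r_0$, we get $|A_{jq}|\leq Cr_0^{-q\alpha}$. So the double series and its $\theta$-derivative converge absolutely for $r<r_0$. The boundary condition becomes
\[
\sum_{q\geq1,\ l\geq0}qE_{ql}\Big(\sum_jd_j\kappa_j^{2l}A_{jq}B_j\Big)r^{q\alpha+2l}=0 .
\]
The exponents tend to infinity, and they are pairwise distinct because $\alpha$ is irrational. Hence every bracket vanishes. Fix $q$ and let $l$ vary. By Vandermonde's determinant, $\sum_{j:\,d_j=d}A_{jq}B_j=0$ for each eigenvalue $d$ of $D$. The Kalman condition gives $A_{jq}=0$. Thus $\Phi$ vanishes near the vertex, and everywhere by analyticity.
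\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm:res}]
Assume \eqref{eq:bad} with $\lambda_0<\infty$, and extend $V$ by zero. After extraction, it converges weakly in $H^1(\R^2)^n$ and strongly in $L^2$. The limit $\Phi$ is supported in $\overline\Omega$, so $\Phi\in H^1_0(\Omega)^n$. It solves $(D\Delta+\lambda_0^2)\Phi=0$ in $\Omega$, and it is nonzero by \eqref{eq:bad} and \eqref{eq:energy}. In $\R^2$,
\[
B'^T(D'\Delta+\lambda^2)V=-(B'^TD'\p_\nn V)\,\delta_{\p\Omega'}+o_{L^2}(1).
\]
Pass to the limit in distributions near a point of $\Gamma_a^\circ$, $a\in\A$. We find $B^TD\p_\nn\Phi=0$ on $\Gamma$. All the angles of $\Omega$ are irrational multiples of $\pi$, so this contradicts Proposition \ref{prop:uc}.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:main}}
If the Kalman condition fails, there is $w\neq0$ with $Dw=dw$ and $B^Tw=0$. For any scalar Dirichlet wave $v\neq0$ of speed $\sqrt d$, the solution $V=vw$ violates \eqref{eq:obs}.

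Suppose that the condition holds. There is an invertible matrix $S$, commuting with $D$, such that the rows of $SB$ with the same $d_j$ are orthonormal. The change of unknown $U\mapsto SU$ replaces $B$ by $SB$. Controllability depends only on the range of the control matrix, and $(SBB^TS^T)^{1/2}\in\B(D)$ has the same range as $SB$. We may therefore assume that $B\in\B(D)$.

Choose $\sigma<1$ satisfying the second condition in \eqref{eq:compat}. Apply Proposition \ref{prop:dense} with $\mathbb F=\Q(d_1,\dots,d_n)$, and then Theorem \ref{thm:res}. We obtain an open dense set $\mathcal O\subset\G$ such that \eqref{eq:res} holds for each of its polygons, with $D'=D$ and uniformly in $B\in\B(D)$.

We pass to \eqref{eq:obs} by the argument of \cite{BZ,Miller}. By density, take a solution $V$ which is a finite sum of modes. Let $\mathcal E=\|\p_tV\|^2+\sum_jd_j\|\nabla v_j\|^2$ be its conserved energy. Fix a real function $0\neq\phi\in C_0^\infty(]0,1[)$, and put $W=\phi(t/T)V$ with $T\geq1$. Then
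\[
\int\|(\p_t^2-D\Delta)W\|^2dt\leq\frac CT\mathcal E,\qquad
\int\big(\|\nabla W\|^2+\|\p_tW\|^2\big)dt\geq\Big(cT-\frac CT\Big)\mathcal E .
\]
Apply \eqref{eq:res} to the Fourier transform of $W$ in time, square, and integrate in $\lambda$. This gives
\[
cT\mathcal E\leq\frac CT\mathcal E+C\int_0^T\!\!\int_\Gamma|B^TD\p_\nn V|^2 .
\]
Hence \eqref{eq:obs} holds for $T\geq T_0$, with $T_0$ independent of $B$.\qed

\subsection{Proof of Theorem \ref{thm:speeds}}
Let $\mathbb P_n$ be a probability measure on $]0,\infty[^n$ equivalent to Lebesgue measure. For $k\geq1$, let $\mathcal U_{n,k}$ be the union of the open sets $\mathcal N\subset\G$ with the following property: for some open set $W$ with $\mathbb P_n(W)>1-1/k$, the system is exactly controllable in some time for every $(\Omega,D)\in\mathcal N\times W$. By Baire's theorem, it is enough to show that each $\mathcal U_{n,k}$ is dense.

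Choose $\sigma<1$ such that, with probability larger than $1-1/k$, the speeds are distinct and satisfy the second condition in \eqref{eq:compat}. Let $\Omega$ be $\sigma$-admissible, with parameter $z$. If $P$ is a nonzero rational polynomial in $n+1$ variables, then $P(\cdot,z)$ is a nonzero polynomial, so its real zero set is negligible. Thus the first condition in \eqref{eq:compat} holds for almost every $D$.

There is therefore a compact set of matrices $D$, of probability larger than $1-1/k$, which have distinct entries and satisfy \eqref{eq:compat}. For these matrices, $(1,\dots,1)^T$ completed by zero columns belongs to $\B(D)$. Cover the compact set by finitely many of the neighbourhoods given by Theorem \ref{thm:res}. Since \eqref{eq:res} implies \eqref{eq:obs} in large time, we get $\Omega\in\mathcal U_{n,k}$. Proposition \ref{prop:dense} concludes the proof.\qed

\subsection{Proof of Theorem \ref{thm:iso}}
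Put $z=(1+iH)/\sqrt{1+H^2}$. The normals are $z$, $z^{-1}$ and $-1$, so the exponents are $1$, $-1$ and $0$. Since $z^2=(1+iH)/(1-iH)$, the vertices belong to $\Q(i,z)$, and $z$ is transcendental over $\Q(d_1,\dots,d_n)$. GCC holds with $L=1$, and (A2) reduces to $e_{a_0}\neq e_{a_1}$.

For a trajectory with infinitely many directions, $q_l$ is unbounded and $|q_l-q_{l-1}|\leq1$. Hence $q_{l-1}+q_l$ takes all the odd values of a half-line. By \eqref{eq:level}, the numbers $|\xi_l\cdot\tg_{a_l}|$ are dense in $[0,1]$. So $\Omega$ is $\sigma$-admissible for every $\sigma<1$, and the proof of Theorem \ref{thm:main} applies in a neighbourhood of it.\qed

\subsection{Proof of Corollary \ref{cor:heat}}
Necessity is proved as for waves. For sufficiency we use the transmutation kernel of Ervedoza and Zuazua \cite{EZ}. Given $T,T_0>0$, they construct a smooth function $k$ on $[0,T]\times[0,T_0]$ such that
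\[
\p_tk+\p_s^2k=0,\qquad k(0,s)=k(T,s)=k(t,0)=0,\qquad\p_sk(t,0)>0\ \text{ for }0<t<T.
\]
Let $Z$ solve $\p_tZ=D\Delta Z$ with Dirichlet conditions and $Z(0)\in H^1_0(\Omega)^n$. Then $V(s)=\int_0^Tk(t,s)Z(t)\,dt$ solves the wave system, with $V(0)=0$. Expansion in eigenfunctions and \eqref{eq:obs} give
\[
\|\nabla Z(T)\|^2\leq C\|Z(T/2)\|^2\leq C\|\p_sV(0)\|^2\leq C\int_0^T\!\!\int_\Gamma|B^TD\p_\nn Z|^2 .
\]
This is the dual form of null controllability in $H^{-1}(\Omega)^n$.\qed

\subsection{A counterexample}
We prove Proposition \ref{prop:counter} with the usual bouncing ball quasimodes. In suitable coordinates $(s,y)$, the polygon contains a rectangle $I\times]0,\ell[$ whose sides $y=0$ and $y=\ell$ lie on $\p\Omega$. Choose $0\neq\chi\in C_0^\infty(I)$, and $w\neq0$ with $B^TDw=0$. By Dirichlet's simultaneous approximation theorem, there are $\lambda\to\infty$ and $\kappa_j\in(2\pi/\ell)\Z$ such that $c_j\kappa_j-\lambda\to0$ for every $j$. Put
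\[
v_j=w_j\,\chi(s)\,\frac{\sin(\kappa_jy)}{\kappa_j},\qquad V=(v_1,\dots,v_n).
\]
Then $B^TD\p_\nn V=0$ on $\p\Omega$ and $\|(D\Delta+\lambda^2)V\|\to0$, while $\|\nabla V\|$ stays away from zero.

Consider the exact solution with data $(V,i\lambda V)$. Its difference with $e^{i\lambda t}V$ has zero data and a source tending to zero in $L^1(0,T;L^2)$. By hidden regularity, the observation of the exact solution tends to zero. Hence \eqref{eq:obs} fails for every $T$.\qed

\medskip
Without the factor $\chi$, the same construction applies in an interval.

\end{document}
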